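\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On discarding the worst sample: a short proof that averaging beats the best point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On discarding the worst sample}
\institute{}
\maketitle

\begin{abstract}
How many parents to recombine is a basic question in the design of evolution strategies. For the sphere function in dimension $d$ and $\lambda$ uniform samples in a ball, Meunier, Chevaleyre, Rapin, Royer and Teytaud showed that averaging a suitable fraction of the samples gives a regret of order $\lambda^{-1}$, against $\lambda^{-2/d}$ for the best sample. We recover their exact formula, bounds and rates from one short induction, which removes the worst sample. The only integral evaluated is that of a power. The same induction shows that no sampling domain of given volume does better than the ball centered at the optimum.
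\end{abstract}

\section{Introduction}
Many values have been recommended for the number $\mu$ of parents kept among $\lambda$ samples, including $0.27\lambda$~\cite{beyer} and $\min(d,\lambda/4)$~\cite{ratio}. Meunier et al.~\cite{source} analyzed this choice for a single generation on the sphere function. They computed the regret exactly for sampling centered at the optimum, bounded it in the general case, and deduced their main result, the rate $\lambda^{-1}$ with its exact constant. Their proof conditions on the value of the sample of rank $\mu+1$, and obtains the mean of that value from two computations on the best sample. The extension to smooth functions in~\cite{foga} follows the same scheme, and we know of no simpler proof in the literature.

We start from the other end of the ranking. If $\lambda=\mu$, there is no selection and we are averaging independent points. If $\lambda>\mu$, the worst sample is not used, and removing it leaves the same problem with one sample fewer in a smaller domain. Conditioning on the outermost point is a classical device. It underlies Crofton's mean value formula (see~\cite{crofton}), Malmquist's representation of uniform order statistics~\cite{malmquist} and nested sampling~\cite{skilling}. Related formulas for the distance to the $k$-th nearest neighbor are derived from beta integrals in~\cite{percus}. Our contribution is to apply this device to the regret of the average itself, in an arbitrary domain, which gives the exact formula and the lower bound together. The proofs use no result from the works above.

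\section{Theory}
The algorithm under study evaluates one batch of $\lambda$ independent points and recommends the mean of the $\mu$ points with the lowest objective values.

\subsection{Outline}
Section~\ref{sec:not} fixes the notations. Section~\ref{sec:centered} contains the induction and settles the centered case. Section~\ref{sec:off} treats an arbitrary position of the optimum and ends with the main result, Theorem~\ref{thm:rate}. Section~\ref{sec:compare} compares the argument with the original one. Our statements \ref{thm:better}, \ref{thm:exact}, \ref{cor:equiv}, \ref{thm:bounds} and \ref{thm:rate} contain, respectively, statements 1, 6, 7, 9 and 10 of~\cite{source}.

\subsection{Notations}\label{sec:not}
Fix $d\geq1$ and $y\in\mathbb{R}^d$, and put $f(x)=\|x-y\|^2$ and $a=2/d$. The closed ball of center $z$ and radius $r$ is $\B(z,r)$. A \emph{domain} is a bounded Borel set $K\subset\mathbb{R}^d$ of volume $|K|>0$, and $\rho(K)$ is the radius of a ball of volume $|K|$.

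Let $X_1,\dots,X_\lambda$ be independent and uniform in a domain $K$. Spheres have zero volume, so $f(X_1)$ has a continuous distribution function and ties have probability zero. We write $X_{(1)},\dots,X_{(\lambda)}$ for the samples ranked by increasing value of $f$. For $1\leq\mu\leq\lambda$, the recommendation and its expected regret are
\[
\bar X_{(\mu)}=\frac1\mu\sum_{i=1}^{\mu}X_{(i)},
\qquad
R_{\lambda,\mu}(K)=\E\left[f(\bar X_{(\mu)})\right].
\]
In particular, $R_{\lambda,1}(K)$ is the regret of the best sample. Finally, we set
\[
C_{\lambda,\mu}=\frac{1}{\mu(1+a)}\prod_{k=\mu+1}^{\lambda}\frac{k}{k+a},
\]
where an empty product equals $1$.

\subsection{When the ball is centered at the optimum}\label{sec:centered}
Our first goal is to show that, for centered sampling, several parents do better than one at every budget.

\begin{theorem}\label{thm:better}
If $d\geq2$, $r>0$ and $\lambda\geq\mu\geq2$, then
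\[
R_{\lambda,\mu}(\B(y,r))<R_{\lambda,1}(\B(y,r)).
\]
\end{theorem}

Both sides are computed by the following lemma. We state it for all domains, since this requires no further argument and will be useful in Section~\ref{sec:off}.

\begin{lemma}\label{lem:main}
For every domain $K$ and all $\lambda\geq\mu\geq1$,
\[
R_{\lambda,\mu}(K)\geq C_{\lambda,\mu}\,\rho(K)^2,
\]
with equality if $K$ is a ball centered at $y$.
\end{lemma}

\begin{proof}
For $x\in K$, let $K_x=K\cap\B(y,\|x-y\|)$ be the set of points of $K$ that are at least as good as $x$, and let $u(x)=|K_x|/|K|$. Let $X$ be uniform in $K$. Then $u(X)=F(f(X))$, where $F$ is the continuous distribution function of $f(X)$, so $u(X)$ is uniform in $[0,1]$. In particular, $K_X$ is almost surely a domain. Since $\rho(K_X)^2=u(X)^a\rho(K)^2$, we have for every $n\geq1$
\begin{equation}\label{eq:power}
\E\left[u(X)^{n-1}\rho(K_X)^2\right]
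=\rho(K)^2\int_0^1t^{n-1+a}\,dt
=\frac{\rho(K)^2}{n+a}.
\end{equation}
We fix $\mu$ and argue by induction on $\lambda$, for all domains at once.

\emph{Case $\lambda=\mu$.} All samples are averaged, and they are independent. The inclusion $K_x\subset\B(y,\|x-y\|)$ gives $f(x)\geq\rho(K_x)^2$. Expanding the square and using \eqref{eq:power} with $n=1$, we get
\begin{align*}
R_{\mu,\mu}(K)&=\frac1\mu\,\E[f(X)]+\frac{\mu-1}{\mu}\,\|\E[X]-y\|^2\\
&\geq\frac1\mu\,\E\left[\rho(K_X)^2\right]=C_{\mu,\mu}\,\rho(K)^2.
\end{align*}

\emph{Case $\lambda>\mu$.} By symmetry, the regret is $\lambda$ times the contribution of the event that $X_\lambda$ is the worst sample. Fix $X_\lambda=x$. This event then says that $X_1,\dots,X_{\lambda-1}$ all lie in $K_x$, and it has probability $u(x)^{\lambda-1}$. Given that it occurs, these $\lambda-1$ points are independent and uniform in $K_x$, and they include the $\mu$ selected points. By Fubini's theorem, the induction hypothesis and \eqref{eq:power} with $n=\lambda$,
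\begin{align*}
R_{\lambda,\mu}(K)&=\lambda\,\E\left[u(X)^{\lambda-1}R_{\lambda-1,\mu}(K_X)\right]\\
&\geq\frac{\lambda}{\lambda+a}\,C_{\lambda-1,\mu}\,\rho(K)^2=C_{\lambda,\mu}\,\rho(K)^2.
\end{align*}

If $K$ is a ball centered at $y$, then so is $K_x$, and moreover $f(x)=\rho(K_x)^2$ and $\E[X]=y$. The same induction therefore runs with equalities. \qed
\end{proof}

Thus, in the centered case, the $\lambda$-th sample multiplies the regret by exactly $\lambda/(\lambda+2/d)$, whatever the number $\mu<\lambda$ of parents. The formula of~\cite{source} is this product written with the gamma function.

\begin{theorem}\label{thm:exact}
If $r>0$ and $\lambda\geq\mu\geq1$, then
\[
R_{\lambda,\mu}(\B(y,r))=r^2C_{\lambda,\mu}
=\frac{r^2d\;\Gamma(\lambda+1)\,\Gamma(\mu+1+2/d)}{\mu(d+2)\,\Gamma(\mu+1)\,\Gamma(\lambda+1+2/d)}.
\]
\end{theorem}

\begin{proof}
The first equality is Lemma~\ref{lem:main}. The second follows from $\Gamma(z+1)=z\Gamma(z)$ and $1/(1+a)=d/(d+2)$. \qed
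\end{proof}

Theorem~\ref{thm:better} is now immediate. Indeed, $d\geq2$ means $a\leq1$, so for $2\leq\mu\leq\lambda$,
\[
\frac{C_{\lambda,\mu}}{C_{\lambda,\mu-1}}=\frac{(\mu-1)(\mu+a)}{\mu^2}\leq1-\frac1{\mu^2}<1.
\]
The behavior for large budgets can also be read from the product.

\begin{corollary}\label{cor:equiv}
For fixed $d$, uniformly in $\lambda\geq\mu\geq1$,
\begin{equation}\label{eq:equiv}
C_{\lambda,\mu}=\frac{d}{d+2}\,\frac{\mu^{2/d-1}}{\lambda^{2/d}}\,e^{O(1/\mu)}.
\end{equation}
Hence, as $\lambda\to\infty$, the centered regret is $\Theta(\lambda^{-2/d})$ for $\mu=1$, and $\Theta(\lambda^{-1})$ for $\mu=\lfloor c\lambda\rfloor$ with $0<c<1$. For fixed $\mu$, we have more precisely
\[
C_{\lambda,\mu}\sim\frac{d\;\Gamma(\mu+1+2/d)}{\mu(d+2)\,\Gamma(\mu+1)}\,\lambda^{-2/d}.
\]
\end{corollary}

\begin{proof}
For $k\geq2$, both $\log\frac{k}{k+a}$ and $a\log\frac{k-1}{k}$ equal $-a/k+O(k^{-2})$. Summed over $\mu<k\leq\lambda$, the second expression telescopes to $a\log(\mu/\lambda)$, and the errors add up to $O(1/\mu)$. This proves \eqref{eq:equiv}. The last claim, which is not needed below, follows from Theorem~\ref{thm:exact} and Euler's limit formula $\Gamma(\lambda+1+a)\sim\lambda^a\,\Gamma(\lambda+1)$. \qed
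\end{proof}

\subsection{Convergence for an arbitrary position of the optimum}\label{sec:off}
From now on the sampling domain is $\B(0,r)$, with $r>0$ and $\|y\|\leq r$. Put $\epsilon=\|y\|/r$ and $p=(1-\epsilon)^d$.

\begin{theorem}\label{thm:bounds}
Let $\lambda\geq\mu\geq1$, and let $N$ be binomial with parameters $\lambda$ and $p$. Then
\[
r^2C_{\lambda,\mu}\;\leq\;R_{\lambda,\mu}(\B(0,r))\;\leq\;r^2C_{\lambda,\mu}+(1+\epsilon)^2r^2\,\PP(N<\mu).
\]
In particular, the upper bound holds with $4r^2\,\PP(N\leq\mu)$ as its last term.
\end{theorem}

\begin{proof}
The lower bound is Lemma~\ref{lem:main} with $K=\B(0,r)$.

For the upper bound, let $D=\B(y,(1-\epsilon)r)$. This ball lies in both $\B(0,r)$ and $\B(y,r)$, and fills a fraction $p$ of each. We may thus take $N$ to be the number of samples in $D$. Replace each sample outside $D$ by a blank symbol. The resulting list has the same law whether we sample in $\B(0,r)$ or in $\B(y,r)$, because the two densities agree on $D$.

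Every point of $D$ is better than every point outside $D$. So if $N\geq\mu$, all selected samples lie in $D$, and the list determines $f(\bar X_{(\mu)})\one_{\{N\geq\mu\}}$. This variable therefore has the same mean under both samplings, and that mean is at most $R_{\lambda,\mu}(\B(y,r))=r^2C_{\lambda,\mu}$. On the remaining event $\{N<\mu\}$, we use $\bar X_{(\mu)}\in\B(0,r)$, which gives $f(\bar X_{(\mu)})\leq(1+\epsilon)^2r^2$. \qed
\end{proof}

When the selection rate is a constant smaller than $p$, the gap between the two bounds is exponentially small. This gives the main result.

\begin{theorem}\label{thm:rate}
Fix $d\geq1$, $r>0$, an optimum $y$ with $\epsilon=\|y\|/r<1$, and $0<c<(1-\epsilon)^d$. As $\lambda\to\infty$,
\[
R_{\lambda,\lfloor c\lambda\rfloor}(\B(0,r))=\frac{d\,r^2c^{2/d-1}}{(d+2)\,\lambda}+O\left(\frac1{\lambda^2}\right),
\]
whereas $R_{\lambda,1}(\B(0,r))=\Theta(\lambda^{-2/d})$.
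\end{theorem}

\begin{proof}
Hoeffding's inequality~\cite{hoeffding} states that $\PP(N\leq(p-t)\lambda)\leq e^{-2t^2\lambda}$ for $t>0$. For both choices of $\mu$ we have $1\leq\mu\leq c\lambda$ once $\lambda$ is large. Taking $t=p-c$, Theorem~\ref{thm:bounds} gives
\[
R_{\lambda,\mu}(\B(0,r))=r^2C_{\lambda,\mu}+O\left(e^{-2(p-c)^2\lambda}\right).
\]
It remains to substitute $\mu=c\lambda+O(1)$, or $\mu=1$, in \eqref{eq:equiv}. \qed
\end{proof}

Averaging thus improves the exponent of the regret in every dimension $d\geq3$.

\subsection{Comparing with the original proof}\label{sec:compare}
In~\cite{source}, the exact formula rests on four lemmas: an integration in polar coordinates, the regret of the average given $f(X_{(\mu+1)})$, the regret of the best sample under the same conditioning, and the unconditional regret of the best sample. The last two are beta integrals, and the rates then come from Stirling's formula. Lemma~\ref{lem:main} replaces all four. It needs no conditioning on an intermediate rank and no separate study of the best sample, and the path from it to Theorem~\ref{thm:rate} involves no special function.

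The lower bound of Theorem~\ref{thm:bounds} is justified in~\cite{source} by a one-sentence appeal to the centered case. That step requires knowing that centering minimizes the regret, which is not proved there. It is supplied here by the inequality in Lemma~\ref{lem:main}.

Several ingredients are kept from~\cite{source}. These are the uniformity of the better samples in a sublevel set (of which we need only the easiest case), the monotonicity in $\mu$ behind Theorem~\ref{thm:better}, and the inscribed ball $D$ with its binomial count and Hoeffding's inequality. The expansion of the square in our base case is the usual bias--variance identity, which also appears in~\cite{foga}. For numerical checks of the formulas, we refer to the experiments of~\cite{source}.

\section{Conclusion}
Removing the worst sample reduces the analysis of the $\mu$-best average to the second moment of a mean of independent points and to the integral \eqref{eq:power}. This proves all the theorems of~\cite{source} over their full range of parameters. The error term in the upper bound is slightly smaller, and the remainder $o(\lambda^{-1})$ in the main result becomes $O(\lambda^{-2})$.

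\medskip
\noindent{\bf Further work.} The induction relies on the fact that a uniform law restricted to a sublevel set is again uniform, so it does not directly cover Gaussian sampling. It would also be interesting to know whether it can shorten the analysis of non-quadratic functions in~\cite{foga}, where the bias term of the base case has to be bounded from above.

\end{document}
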